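\documentclass[review]{elsarticle}
\usepackage{hyperref,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\pp{\mathsf{p}}
\def\d{{\,\rm d}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\numberwithin{equation}{section}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Approximately reachable flow maps and universality of the dynamics for the complex Ginzburg--Landau equation with bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
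We study the complex Ginzburg--Landau equation driven bilinearly by $2d+1$ low Fourier modes, on the torus $\T^d$ or on a smooth subdomain with Dirichlet or Neumann conditions. Assume that the diffusion coefficient or the control coefficient is not real. For every time $T>0$ we determine which smooth maps of the phase space are limits of the controlled flow maps, uniformly with all derivatives on bounded sets. They are the maps that commute with phase rotations, turn weak convergence into strong convergence and, for non-cubic nonlinearities, satisfy an explicit Taylor condition at zero. We deduce that every diffeomorphism of a closed manifold becomes, after an arbitrarily small $C^r$ perturbation, the dynamics modulo phase on an exponentially attracting invariant manifold for some time-periodic control. If the diffusion, nonlinear and control coefficients are not all real, we also construct one control for which every nonzero solution issued from a given ball is dense in the phase space.
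\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Model and controllability concepts}
The complex Ginzburg--Landau (CGL) equation is a basic model of pattern formation and spatio-temporal chaos. In this context one wants to know which patterns and which dynamical regimes can be imposed by modulating the gain, preferably without knowing the state. Following Zeng and Zhang \cite{ZZ}, we consider
\begin{equation}\label{cgl}
\partial_t\psi=V\psi+(1+i\nu)\Delta\psi-(1+i\mu)|\psi|^{2\sigma}\psi+(1+iR)\langle u(t),Q(x)\rangle\psi,\qquad x\in\Omega .
\end{equation}
The integers $d,\sigma\geq1$ and the numbers $V,\nu,\mu,R\in\R$ are fixed, and the only control is $u(t)\in\R^q$. Let $\T^d=\R^d/2\pi\Z^d$, let $\epsilon_1,\dots,\epsilon_d$ be the standard basis of $\Z^d$, and put $K=\{\epsilon_1,\dots,\epsilon_{d-1},(1,\dots,1)\}$. Throughout the paper, $Q\in C^\infty(\T^d;\R^q)$ satisfies
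\begin{equation}\label{hypQ}
\mathbf 1,\ \cos\langle k,x\rangle,\ \sin\langle k,x\rangle\in\operatorname{span}\{Q_1,\dots,Q_q\}\qquad\text{for all }k\in K,
\end{equation}
and the domain $\Omega$ and the phase space $X$ are one of the following.
\begin{itemize}
\item[(T)] $\Omega=\T^d$ and $X=H^s(\T^d;\C)$ with $s>d/2$.
\item[(D)] $\Omega$ is a connected open set with smooth boundary and $\overline\Omega\subset(-\pi,\pi)^d$, the Dirichlet condition is imposed, and $X=C_0(\Omega;\C)$.
\item[(N)] $\Omega$ is as in (D), the Neumann condition is imposed, and $X=C(\overline\Omega;\C)$.
\end{itemize}

Let $\cR_t(\psi_0,u)$ be the solution at time $t$ with initial state $\psi_0$. Solutions need not be global. We call a control on $[0,T]$ \emph{admissible on} $\cB\subset X$ if the solutions issued from $\cB$ exist on $[0,T]$ and are uniformly bounded in $X$.

It is shown in \cite{ZZ} that, on the torus and for $R=-\nu$, a state $\psi_0$ can be steered close to $e^{(1-i\nu)\theta}\psi_0$ for any smooth real $\theta$. That paper leaves open the description of the reachable set in $H^s$, and the case of bounded domains. We address a stronger question, in which the object to be steered is the whole map $\cR_T(\cdot,u)$ together with its derivatives. This is the information that governs stability and long-time behaviour under periodic controls.

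Let $B_M$ be the closed ball of radius $M$ in $X$. Let $\mathcal E$ be the space of maps $F:X\to X$ that are $C^\infty$ in the real sense and satisfy
\[
\|F\|_{r,M}:=\max_{0\leq j\leq r}\ \sup_{\psi\in B_M}\|D^jF(\psi)\|<\infty\qquad\text{for all }r\geq0,\ M>0,
\]
where derivatives are measured in the operator norm.

\begin{definition}\label{def:reach}
A map $F\in\mathcal E$ is approximately reachable in time $T$ if, for all $r\geq 0$ and $M,\varepsilon>0$, there is $u\in C_c^\infty((0,T);\R^q)$, admissible on $B_M$, with $\|\cR_T(\cdot,u)-F\|_{r,M}<\varepsilon$.
\end{definition}

\subsection{Notation}
\begin{itemize}
\item $\alpha=1+i\nu$, $\beta=1+i\mu$, $\gamma=1+iR$ and $b=\beta/(2\sigma)$.
\item $\|\cdot\|$ is the norm of $X$, and $L^2=L^2(\Omega;\C)$. A function on $\T^d$ is identified with the operator of multiplication by its restriction to $\Omega$.
\item $(e_j)_{j\geq1}$ is an orthonormal basis of $L^2$ of real eigenfunctions, $-\Delta e_j=\lambda_je_j$, and $P_t=e^{t(V+\alpha\Delta)}$.
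\item A set is \emph{gauge invariant} if it is stable under $\psi\mapsto e^{i\vartheta}\psi$, $\vartheta\in\R$. A map is \emph{equivariant} if it commutes with these rotations.
\item $\mathbb B(f)=\sum_j(\partial_{x_j}f)^2$, also for complex $f$.
\item $N_a(z)=z(1+a|z|^{2\sigma})^{-b}$ for $a\geq0$ and $z\in\C$.
\end{itemize}

\subsection{Main results}
\begin{theorem}\label{thmA}
Assume $(\nu,R)\neq(0,0)$ and let $T>0$. A map $F\in\mathcal E$ is approximately reachable in time $T$ if and only if the following three conditions hold.
\begin{itemize}
\item[(i)] $F$ is equivariant.
\item[(ii)] If $\psi_n,\phi_n$ are bounded in $X$ and $\psi_n-\phi_n\rightharpoonup0$ in $L^2$, then $\|F(\psi_n)-F(\phi_n)\|\to0$.
\item[(iii)] $D^jF(0)=0$ whenever $2\sigma$ does not divide $j-1$.
\end{itemize}
\end{theorem}

In the setting (T), condition (ii) says that $F$ maps weakly convergent sequences to strongly convergent ones. For the cubic equation, $\sigma=1$, condition (iii) follows from (i). Thus the only properties of the cubic equation that survive in the limit are its symmetry and its compactness.

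The second theorem produces exact invariant manifolds. Its data are a finite-dimensional complex subspace $E\subset X$, a smooth closed (that is, compact and boundaryless) gauge invariant submanifold $\cN\subset E\setminus\{0\}$, and a smooth equivariant diffeomorphism $G$ of $\cN$. To describe the basin, let $A$ be the $L^2$-orthogonal projection onto $E$. Let $O\subset E\setminus\{0\}$ be any gauge invariant open neighbourhood of $\cN$ with a smooth equivariant retraction $\varrho:O\to\cN$. A tubular neighbourhood is always such a set.

\begin{theorem}\label{thmB}
Assume $(\nu,R)\neq(0,0)$. Let $T,M,\varepsilon>0$ and $r\geq1$, and let $\mathcal C\subset O$ be compact. There are a smooth $T$-periodic control $u$, an equivariant $C^r$ embedding $\iota:\cN\to X$ and an equivariant $C^r$ diffeomorphism $\widetilde G$ of $\cN$ such that
\[
\cR_T(\iota(y),u)=\iota(\widetilde G(y))\quad(y\in\cN),\qquad \|\iota-\mathrm{id}\|_{C^r}<\varepsilon,\qquad\|\widetilde G-G\|_{C^r}<\varepsilon .
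\]
Moreover, if $\psi_0\in B_M$ and $A\psi_0\in\mathcal C$, then the solution is global and
\[
\operatorname{dist}_X\big(\cR_{jT}(\psi_0,u),\iota(\cN)\big)\leq\varepsilon^j\qquad\text{for all }j\geq1 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume $(\nu,R)\neq(0,0)$. Let $g$ be a smooth diffeomorphism of a closed manifold $\mathcal M$, and let $T>0$ and $r\geq1$. Every $C^r$ neighbourhood of $g$ contains a diffeomorphism $\widetilde g$ with the following property. For some smooth $T$-periodic control, the period map of \eqref{cgl} has an exponentially attracting invariant $C^r$ manifold diffeomorphic to $\mathbb S^1\times\mathcal M$, on which it acts as $\widetilde g$ modulo phase rotations. In particular, every structurally stable $g$, for instance every Anosov diffeomorphism, occurs in this way up to topological conjugacy.
\end{corollary}

The last theorem answers the two questions of \cite{ZZ}. It involves no derivatives, and holds under a weaker assumption.

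\begin{theorem}\label{thmC}
Assume $(\nu,\mu,R)\neq(0,0,0)$.
\begin{itemize}
\item[(a)] Let $\cK\subset X$ be compact and gauge invariant, let $F:\cK\to X$ be continuous and equivariant, and let $T,\varepsilon>0$. There is $u\in C_c^\infty((0,T);\R^q)$, admissible on $\cK$, with $\sup_{\cK}\|\cR_T(\cdot,u)-F\|<\varepsilon$. In particular, the set reachable at time $T$ from any $\psi_0\neq0$ is dense in $X$.
\item[(b)] Let $M>0$ and $T\in(0,\infty]$. There is one control $u\in C^\infty([0,T);\R^q)$ such that, for every $\psi_0\in B_M\setminus\{0\}$, the solution exists on $[0,T)$ and $\{\cR_t(\psi_0,u):0\leq t<T\}$ is dense in $X$.
\end{itemize}
\end{theorem}

\begin{remark}
The assumptions on the coefficients in Theorems~\ref{thmA} and \ref{thmC} are necessary. If $\nu=R=0$, the derivative of $\cR_T(\cdot,u)$ at $0$ preserves real functions. Hence the map $iP_1$ satisfies (i)--(iii) and is not approximately reachable. If also $\mu=0$, real data remain real.
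\end{remark}

\begin{remark}
In Theorem~\ref{thmB}, take any $\psi_*\neq0$, $E=\C\psi_*$, $\cN=\{e^{i\vartheta}\psi_*\}$, $O=E\setminus\{0\}$ and $G=\mathrm{id}$. At the times $jT$, one open-loop periodic control then drives all solutions with $\|\psi_0\|\leq M$ and $|\langle\psi_0,\psi_*\rangle_{L^2}|\geq1/M$ to a single phase orbit near that of $\psi_*$, at any prescribed exponential rate. The pattern $\psi_*$ may contain any configuration of vortices.
\end{remark}

\subsection{Methodology}
The starting point is that the multipliers $e^{(1-i\nu)\theta}$ of \cite{ZZ} take values on a logarithmic spiral. For $\nu\neq0$ the convex hull of this spiral is the whole plane. Rapidly oscillating $\theta$ therefore produce every bounded multiplier as a weak limit, and diffusion turns weak limits into strong ones.

Next, we concentrate the multipliers at finitely many points. A product of multipliers and free evolutions then becomes a product $D_1\Gamma D_2\cdots\Gamma D_n$, where the $D_l$ are arbitrary diagonal matrices and $\Gamma$ is a sampled heat kernel. Such products are dense among all matrices, with a number of factors that does not depend on $\Gamma$. It follows that the linear propagators approximate every finite-rank operator in norm, in any time.

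Finally, the constant mode of $Q$ rescales the amplitude, so it switches the nonlinearity off and on. A linear stage, a short nonlinear stage and a second linear stage approximate the maps
\begin{equation}\label{network}
\psi\longmapsto\sum_{j=1}^JN_1(\ell_j(\psi))\,\xi_j ,
\end{equation}
where $\xi_j\in X$ and the $\ell_j$ are continuous complex linear functionals on $L^2$. We call these maps \emph{networks}. Theorem~\ref{thmA} follows by computing their closure, and Theorem~\ref{thmB} by a graph transform.

\subsection{Related literature}
The saturation method of Agrachev and Sarychev \cite{AS05} was adapted to bilinear control by Duca and Nersesyan \cite{DN}. Proposition~\ref{prop:conj} and Step~1 of Proposition~\ref{prop:mult} below are versions, with complex phases, of their arguments and of those in \cite{DPU,ZZ}. The method gives approximate controllability between states of the same sign for the nonlinear heat equation \cite{DPU}, and global approximate controllability in $L^2$ for linear Schr\"odinger equations \cite{BP}. For the nonlinear Schr\"odinger equation, Nersesyan recently obtained approximate controllability in $H^s$ between nowhere vanishing normalised states \cite{N1}, and removed the restriction on zeros when $d=1$ \cite{N2}. These controllability results steer one state at a time. Theorem~\ref{thmA} cannot hold for those equations, whose flows preserve either the order or the $L^2$ norm. For the CGL equation with additive finite-dimensional forces, see \cite{N3}.

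In finite dimension, the control of flow maps is studied in \cite{AC,AS22}. Uniform approximation of operators on compact sets by neural architectures, whose linear layers are free parameters, goes back to \cite{CC}; see \cite{CHT} for flow models. We borrow from \cite{LLPS} the device of differentiating the activation function with respect to a weight. Products of diagonal matrices and Fourier multipliers are known to generate all matrices \cite{HP}, a question that comes from diffractive optics. Our Lemma~\ref{lem:matrix} adapts a standard argument on algebraic groups \cite[\S7.5]{Hum}.

Prescribed finite-dimensional dynamics has been realised, up to small perturbations, in scalar parabolic equations \cite{Pol}, in dissipative systems \cite{Vak} and in the Euler equation \cite{TdL}. In those works the equation or the underlying manifold is designed for the target dynamics. Space-time chaos for certain Ginzburg--Landau equations is proved in \cite{TZ}. In Corollary~\ref{cor} the domain, the coefficients, the nonlinearity, the spatial profiles and the period are fixed in advance, and only $2d+1$ functions of time are chosen. We know of no earlier description of the smooth closure of the flow maps of a nonlinear PDE with finitely many controls.

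\subsection{Organization}
Section~\ref{sec:aux} collects stability and asymptotic properties. Section~\ref{sec:lin} treats the linear equation. The main theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:end} discusses their limits. The Appendix contains the proof of Proposition~\ref{prop:wp}.

\section{Auxiliary propositions}\label{sec:aux}
\subsection{Local well-posedness}
We use the following standard facts, valid in each of the three settings.
\begin{itemize}
\item[(X1)] $X$ is a Banach algebra, continuously embedded in $C(\overline\Omega)$, and contains $C_c^\infty(\Omega)$. If $g\in C^\infty(\T^d\times\C;\C)$ and $g(x,0)=0$, then $\psi\mapsto g(\cdot,\psi)$ is continuous on $X$.
\item[(X2)] $P_t$ is a strongly continuous semigroup on $X$. For (D) and (N), see \cite{St}.
\item[(X3)] $\|e_j\|$ grows at most polynomially in $\lambda_j$. Hence the kernel
\[
p_t(x,y)=\sum_je^{t(V-\alpha\lambda_j)}e_j(x)e_j(y)
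\]
defines a continuous map $(t,y)\mapsto p_t(\cdot,y)$ from $(0,\infty)\times\overline\Omega$ to $X$. For $t>0$, the operator $P_t:L^2\to X$ is the norm limit of its spectral truncations, so it is compact, and it is norm continuous in $t$.
\end{itemize}
By (X2) and (X3), the span of the $e_j$ is dense in $X$.

We embed \eqref{cgl} in the extended system
\begin{equation}\label{ext}
\partial_t\phi=(V+\alpha\Delta)\phi-\beta\kappa(t)|\phi|^{2\sigma}\phi+\gamma\langle u(t),Q\rangle\phi ,
\end{equation}
whose control is $(u,\kappa)\in L^1(0,T;\R^q\times\R)$. Its mild solutions are written $\cR_t(\psi,u,\kappa)$, and admissibility is defined as before. For $\kappa=0$ the flow map is a bounded linear operator $U_t(u)$, both on $X$ and on $L^2$.

\begin{proposition}\label{prop:wp}
For each $\Lambda>0$ there are $\delta_0,C_0,C_1,\ldots>0$ with the following property. Suppose that $T$, $\|(u,\kappa)\|_{L^1}$ and $\sup_{t\leq T}\|\cR_t(\psi,u,\kappa)\|$ are at most $\Lambda$, and that
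\[
D:=\|\tilde\psi-\psi\|+\|(\tilde u,\tilde\kappa)-(u,\kappa)\|_{L^1}<\delta_0 .
\]
Then $\cR_t(\tilde\psi,\tilde u,\tilde\kappa)$ exists on $[0,T]$ and stays within $C_0D$ of $\cR_t(\psi,u,\kappa)$. On this neighbourhood $\cR_T$ is smooth in all its arguments, and $\|D^j\cR_T\|\leq C_j$ for $j\geq1$.
\end{proposition}

We shall often use the following \emph{interpolation principle}. If a sequence of maps converges uniformly on the $\delta$-neighbourhood of a set, and its derivatives up to order $r+1$ are uniformly bounded there, then it converges in $C^r$ on the set. This follows by iterating the inequality $\|DH(\psi)\|\leq2\eta^{-1}\sup\|H\|+\eta\sup\|D^2H\|$, where the suprema are taken over the ball of radius $\eta$ about $\psi$.

\subsection{The nonlinearity as a control}
\begin{proposition}\label{prop:gain}
Let $(u,\kappa)$ be admissible on $\cB$, with $\kappa\geq0$. There are controls $u_n\in C_c^\infty((0,T);\R^q)$ for \eqref{cgl}, admissible on $\cB$, such that $\cR_T(\cdot,u_n)\to\cR_T(\cdot,u,\kappa)$ uniformly on $\cB$, with all derivatives.
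\end{proposition}
\begin{proof}
Choose $(v_n,\kappa_n)\to(u,\kappa)$ in $L^1$, where $v_n\in C_c^\infty((0,T);\R^q)$ and $\kappa_n$ is smooth, positive and equal to $1$ near $0$ and $T$. By Proposition~\ref{prop:wp}, $(u,\kappa)$ is admissible on a uniform neighbourhood of $\cB$. A second application and the interpolation principle show that $(v_n,\kappa_n)$ is admissible on $\cB$ for large $n$, and that its flow map converges as required.

Let $c_n=(2\sigma)^{-1}\log\kappa_n$, and choose $w\in\R^q$ with $\langle w,Q\rangle=\mathbf1$. If $\phi$ solves \eqref{ext} with the control $(v_n,\kappa_n)$, then $\psi=e^{\gamma c_n(t)}\phi$ satisfies $|\psi|^{2\sigma}=\kappa_n|\phi|^{2\sigma}$. Hence $\psi$ solves \eqref{cgl} with $u_n=v_n+c_n'w$, and $\psi=\phi$ at $t=0$ and $t=T$.
\end{proof}

It therefore suffices to construct controls for \eqref{ext} with $\kappa\geq0$.

\subsection{Small-time asymptotic properties}
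\begin{proposition}\label{prop:act}
Let $\cK\subset X$ be compact. For small $\delta>0$, the control $(0,(2\sigma\delta)^{-1})$ on $[0,\delta]$ is admissible on $\cK$, with a bound independent of $\delta$. Its flow map $\Phi_\delta$ converges to $\psi\mapsto N_1(\psi)$ uniformly on $\cK$ as $\delta\to0$.
\end{proposition}
\begin{proof}
For $a\in[0,1]$, the rescaled solution $v(a)=\phi(\delta a)$ satisfies
\[
v(a)=P_{\delta a}\psi-b\int_0^aP_{\delta(a-a')}\big(|v|^{2\sigma}v\big)(a')\d a' .
\]
Since $\partial_aN_a=-b|N_a|^{2\sigma}N_a$, the function $w(a)=N_a(\psi)$ solves the same equation with $\delta=0$. By (X1), $w$ and $|w|^{2\sigma}w$ stay in a compact subset of $X$ when $(a,\psi)\in[0,1]\times\cK$. On this set $P_t\to I$ uniformly. As long as $\|v-w\|\leq1$, we thus have
\[
\|v(a)-w(a)\|\leq o(1)+C\int_0^a\|v-w\|\d a'
\]
uniformly in $\psi\in\cK$. Gronwall's inequality concludes the proof.
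\end{proof}

\begin{proposition}\label{prop:conj}
For $f\in C^\infty(\T^d;\C)$ and constant $u\in\R^q$, we have strongly on $L^2$
\[
e^{f/\sqrt\delta}\,U_\delta(u/\delta)\,e^{-f/\sqrt\delta}\longrightarrow e^{\alpha\mathbb B(f)+\gamma\langle u,Q\rangle}\qquad\text{as }\delta\to0^+ .
\]
\end{proposition}
\begin{proof}
The left side is $e^{L_\delta}$, where
\[
L_\delta=\delta V+\gamma\langle u,Q\rangle+\alpha\delta\, e^{f/\sqrt\delta}\Delta e^{-f/\sqrt\delta}
\]
has domain $e^{f/\sqrt\delta}D(\Delta)$. For $v$ in this domain and $\delta\leq1$, integration by parts gives, with each of our boundary conditions,
\begin{align*}
\operatorname{Re}\langle L_\delta v,v\rangle_{L^2}
&\leq C\|v\|_{L^2}^2-\operatorname{Re}\,\alpha\int_\Omega(\sqrt\delta\,\nabla v-v\nabla f)\cdot(\sqrt\delta\,\nabla\bar v+\bar v\nabla f)\d x\\
&\leq C\|v\|_{L^2}^2+C\sqrt\delta\,\|\nabla v\|_{L^2}\|v\|_{L^2}-\delta\|\nabla v\|^2_{L^2}\leq C\|v\|_{L^2}^2 .
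\end{align*}
So $e^{tL_\delta}$ is bounded uniformly for $t,\delta\leq1$. Let $m=\alpha\mathbb B(f)+\gamma\langle u,Q\rangle$ and $v\in C_c^\infty(\Omega)$. Then $e^{tm}v\in C_c^\infty(\Omega)$, and $\|(L_\delta-m)e^{tm}v\|_{L^2}\leq C_v\sqrt\delta$ for $t\leq1$. By Duhamel's formula, $e^{L_\delta}v\to e^mv$. Such $v$ are dense in $L^2$.
\end{proof}

\section{Small-time approximate controllability of the linear propagator}\label{sec:lin}
This section proves the following result.
\begin{theorem}\label{thm:lin}
Assume $(\nu,R)\neq(0,0)$. For every bounded finite-rank complex linear operator $L:L^2\to X$ and all $T,\varepsilon>0$, there is $u\in L^1(0,T;\R^q)$ with $\|U_T(u)-L\|_{L^2\to X}<\varepsilon$.
\end{theorem}

\subsection{Multipliers}
Let $\cL$ be the set of bounded operators $B$ on $L^2$ with this property: for every compact $\cK\subset L^2$ and every $\varepsilon>0$, there are $\tau\in(0,\varepsilon)$ and $u\in L^1(0,\tau;\R^q)$ such that $\|U_\tau(u)\phi-B\phi\|_{L^2}<\varepsilon$ on $\cK$.

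If $B_1,\dots,B_n\in\cL$ and $t_j\geq0$, the product
\begin{equation}\label{word}
P_{t_0}B_1P_{t_1}\cdots B_nP_{t_n}
\end{equation}
can be approximated uniformly on any compact set by propagators $U_\tau(u)$ with $\tau$ arbitrarily close to $\sum t_j$. To see this, approximate the factors from left to right. Each is approximated on the image of the compact set under the exact factors to its right, with an accuracy adapted to the norms of the propagators already chosen. A strongly convergent sequence of operators converges uniformly on compact sets, so we obtain:
\begin{itemize}
\item[(L1)] $\cL$ contains every strong limit of a sequence of products \eqref{word} whose total times tend to $0$. In particular it is closed under products.
\item[(L2)] If $B_n\in\cL$ and $B_n\to B$ in the weak operator topology, then $B\in\cL$.
\end{itemize}
For (L2), note that $P_tB\to B$ strongly as $t\to0$, and that $P_tB_n\to P_tB$ strongly for fixed $t>0$ because $P_t$ is compact.

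\begin{proposition}\label{prop:mult}
If $(\nu,R)\neq(0,0)$, then $\cL$ contains every $m\in L^\infty(\T^d;\C)$. If $\nu=R=0$, then $\cL$ contains $e^\theta$ for every $\theta\in L^\infty(\T^d;\R)$.
\end{proposition}
\begin{proof}
Let $W$ be the real vector space of those $f\in C^\infty(\T^d;\C)$ for which $e^{tf}\in\cL$ for all $t\in\R$. By Proposition~\ref{prop:conj} and (L1), $W$ contains $\gamma Q_1,\dots,\gamma Q_q$, and
\begin{equation}\label{square}
f\in W\quad\Longrightarrow\quad e^{t\alpha\mathbb B(f)}\in\cL\ \text{ for all }t\geq0 .
\end{equation}
The set $K$ is a basis of $\Z^d$. Define $h\in\pi\Z^d$ by $\langle k,h\rangle=\pi$ for all $k\in K$; in particular $h_1=\pi$. Call a function \emph{even} or \emph{odd} if translation by $h$ multiplies it by $1$ or $-1$. Put $\omega=\alpha\gamma$.

\textbf{Step~1. Saturation.}
We first check that $W$ contains the constants $\alpha^{-1}\omega^n$, $n\geq0$. If $\omega\in\R$, they are real multiples of $\gamma$. If $\omega\notin\R$, we use the identity
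\[
\alpha\mathbb B(\gamma\cos x_1)+\alpha\mathbb B(\gamma\sin x_1)=\gamma\omega .
\]
It gives $e^z\in\cL$ for $z$ in the half-plane $\gamma(\R+\omega\R_+)$. The boundary $\gamma\R$ is not vertical, so the exponential maps this half-plane onto $\C\setminus\{0\}$. Thus $W$ contains all constants in this case.

For $k\in\Z^d$, consider the real subspace
\[
Z_k=Z_{-k}=\{w\in\C:\ \alpha^{-1}w\cos(\langle k,x\rangle+a)\in W\text{ for all }a\in\R\}.
\]
Then $\omega\in Z_k$ for $k\in K$. We claim that if $w,w'$ are nonnegative powers of $\omega$, then
\begin{equation}\label{rule}
w\in Z_k,\quad w'\in Z_l,\quad\langle k,l\rangle\neq0\quad\Longrightarrow\quad ww'\in Z_{k+l}.
\end{equation}
Indeed, let $\xi=\langle k,x\rangle+a$ and $\eta=\langle l,x\rangle$. The functions $f_1=\alpha^{-1}(w\sin\xi+w'\sin\eta)$ and $f_2=\alpha^{-1}(w\cos\xi-w'\cos\eta)$ belong to $W$, and
\[
\alpha\mathbb B(f_1)+\alpha\mathbb B(f_2)=\alpha^{-1}\big(w^2|k|^2+w'^2|l|^2\big)+2\alpha^{-1}ww'\langle k,l\rangle\cos(\xi+\eta).
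\]
The constant term lies in $W$, and replacing $a$ by $a+\pi$ changes the sign of the other term. So \eqref{rule} follows from \eqref{square}.

Call $k$ \emph{good} if $\omega^n\in Z_k$ for some $n\geq0$ with $(-1)^n=e^{i\langle k,h\rangle}$. The vector $0$ and the vectors of $\pm K$ are good. By \eqref{rule}, so is the sum of two non-orthogonal good vectors, and hence every integer multiple of a good vector. Subtracting $\epsilon_1,\dots,\epsilon_{d-1}$ in turn from $(1,\dots,1)$ shows that $\epsilon_d$ is good. Any $k$ is obtained from $(1,\dots,1)$ by adding in turn the nonzero vectors $(k_j-1)\epsilon_j$, and the scalar product at that step is $k_j-1\neq0$. Thus every $k$ is good.

Suppose that $\omega^2\notin\R$. For $k\neq0$, pick $l\in\pm K$ with $\langle k,l\rangle>0$. Applying \eqref{rule} to $(k,l)$ and then to $(k+l,-l)$, we see that $Z_k$ contains $\omega^n$ and $\omega^{n+2}$ for some $n$. Hence $Z_k=\C$, and $W$ contains all complex trigonometric polynomials.

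Suppose that $\omega^2\in\R$. Goodness then says that $1\in Z_k$ if $e^{i\langle k,h\rangle}=1$, and $\omega\in Z_k$ otherwise.

Fej\'er means preserve parity, reality and bounds, and converge in measure. So in both cases
\begin{equation}\label{evenodd}
e^{\alpha^{-1}\theta_++\gamma\theta_-}\in\cL\qquad\text{for all bounded real $\theta_+$ even and $\theta_-$ odd.}
\end{equation}
This proves the assertion for $\nu=R=0$. If $\nu=0$ and $R\neq0$, then $\omega^2\notin\R$. The same approximation gives $e^f\in\cL$ for every bounded complex $f$, and these functions are dense in $L^\infty$. It remains to treat $\nu\neq0$.

\textbf{Step~2. Even multipliers.}
Let $m$ be bounded and even. Put $t_j=t+2\pi j(1+\nu^2)/(3\nu)$ for $j=1,2,3$. The arguments of the three points $e^{t_j/\alpha}$ differ by $2\pi/3$, so their triangle has $0$ in its interior. For large $t$ it contains the range of $m$. Write $m=\sum_jc_j(x)e^{t_j/\alpha}$ in barycentric coordinates.

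Set $\theta_n(x)=t_j$ when the fractional part of $nx_1/\pi$ lies in $[\sum_{i<j}c_i(x),\sum_{i\leq j}c_i(x))$. Then $\theta_n$ is even, and $e^{\theta_n/\alpha}\to m$ weakly-$*$ in $L^\infty$. This convergence is the Riemann--Lebesgue lemma when the $c_j$ are simple functions, and follows in general by uniform approximation of the $c_j$. By \eqref{evenodd} and (L2), $m\in\cL$.

\textbf{Step~3. Conclusion.}
Let $m$ be bounded. The function $\zeta_n=\cos((2n+1)x_1)$ is odd. Let $m_n$ be the even function that equals $2m$ on $\{\zeta_n>0\}$. By Step~2 and \eqref{evenodd}, the product $(m_ne^{-\lambda\gamma|\zeta_n|})\,e^{\lambda\gamma\zeta_n}$ lies in $\cL$. As $\lambda\to+\infty$, it converges boundedly and almost everywhere to $2m\mathbf 1_{\{\zeta_n>0\}}$. As $n\to\infty$, the latter converges weakly-$*$ to $m$. We conclude by (L2).
\end{proof}

\subsection{From multipliers to finite-rank operators}
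\begin{lemma}\label{lem:matrix}
Let $\Gamma\in GL_J(\C)$ have no zero entry, and let $n\geq J^2$. The products $D_1\Gamma D_2\cdots\Gamma D_n$ with diagonal $D_l$ are dense in the space of $J\times J$ matrices.
\end{lemma}
\begin{proof}
Let $H_0$ be the group of invertible diagonal matrices, and let $H_j=\Gamma^jH_0\Gamma^{-j}$. Let $Y_l$ be the Zariski closure of $H_0H_1\cdots H_{l-1}$ in $GL_J(\C)$. These varieties are irreducible and increase with $l$. By dimension, $Y_{l+1}=Y_l=:Y$ for some $l\leq J^2$. Then $H_0\Gamma Y\Gamma^{-1}\subset Y$. Comparing dimensions gives $\Gamma Y\Gamma^{-1}=Y$. Hence $H_0Y=Y$ and, by conjugation, $H_1Y=Y$.

The algebraic group $\{S:SY=Y\}$ thus contains $H_0$ and $H_1$. Its Lie algebra contains the diagonal matrices, so it is spanned by elementary matrices $E_{ij}$. It also contains $\Gamma E_{kk}\Gamma^{-1}$, whose $(i,j)$ entry $\Gamma_{ik}(\Gamma^{-1})_{kj}$ is nonzero for a suitable $k$. So it contains every $E_{ij}$, and $Y=GL_J(\C)$.

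By Chevalley's theorem, $H_0\cdots H_{n-1}$ contains a nonempty Zariski open set, and is therefore dense in the usual topology. The elements of $H_0\cdots H_{n-1}\Gamma^{n-1}$ have the required form.
\end{proof}

Let $\mathcal W_T$ be the set of products $P_{t_0}m_1P_{t_1}\cdots m_nP_{t_n}$ with $m_l\in C_c^\infty(\Omega;\C)$, $t_l>0$ and $\sum t_l=T$.

\begin{proposition}\label{prop:fact}
For all values of the coefficients and every $T>0$, the closure of $\mathcal W_T$ in the operator norm from $L^2$ to $X$ contains every bounded finite-rank operator.
\end{proposition}
\begin{proof}
For $t>0$, the closed span in $X$ of the functions $p_t(\cdot,y)$, $y\in\Omega$, contains $P_te_j$ for every $j$. This span is thus dense in $X$ and in $L^2$. For distinct points $x_1,\dots,x_J\in\Omega$, put
\[
I_t\psi=\big((P_t\psi)(x_i)\big)_{i\leq J}\in\C^J,\qquad S_tz=\sum_iz_i\,p_t(\cdot,x_i).
\]
It suffices to approximate $S_{T/3}\,\Xi\, I_{T/3}$ for an arbitrary matrix $\Xi$.

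The matrix $\big(\sum_le^{-z\lambda_l}e_l(x_i)e_l(x_j)\big)_{i,j}$ is holomorphic for $\operatorname{Re}z>0$. For real $z$ its entries are positive, because $\Omega$ is connected. It is then also positive definite, because the evaluations at the $x_i$ are linearly independent on $X$. Hence $\Gamma_\tau=(p_\tau(x_i,x_j))$ is invertible and has no zero entry for all $\tau$ outside a discrete subset of $(0,\infty)$.

Fix $n=J^2+1$. Choose such a $\tau$ for which $t=(T-(n-1)\tau)/2$ is as close to $T/3$ as we wish. Then $S_t\Xi I_t$ is close to $S_{T/3}\Xi I_{T/3}$. Given diagonal matrices $D_l$, let $m_l$ be a mollification of $\sum_i(D_l)_{ii}\delta_{x_i}$. By the continuity of the kernels in (X3),
\[
P_tm_1P_\tau m_2\cdots P_\tau m_nP_t\longrightarrow S_t\,D_1\Gamma_\tau D_2\cdots\Gamma_\tau D_n\,I_t
\]
in norm as the mollification scale tends to $0$. Lemma~\ref{lem:matrix} concludes the proof.
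\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
By Proposition~\ref{prop:fact}, we may assume that $L=P_{t_0}BP_{t_n}\in\mathcal W_T$, with $B=m_1P_{t_1}\cdots m_n$. The image of the unit ball of $L^2$ under $P_{t_n}$ is relatively compact. By Proposition~\ref{prop:mult} and \eqref{word}, $B$ is a uniform limit on this set of propagators $U_\tau(u)$ with $\tau\to T-t_0-t_n$. Then $P_{T-t_n-\tau}U_\tau(u)P_{t_n}$ is a propagator of duration exactly $T$. It converges to $L$ in norm by (X3).
\end{proof}

\section{Small-time approximate controllability of the flow}\label{sec:main}
\subsection{Proof of Theorem~\ref{thmA}}
\begin{lemma}\label{lem:net}
(a) If $F\in\mathcal E$ satisfies (i)--(iii), then for all $r$ and $M$ it is a limit of networks in $\|\cdot\|_{r,M}$.

(b) If $\cK\subset X$ is compact and gauge invariant, every continuous equivariant map $\cK\to X$ is a uniform limit of networks.
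\end{lemma}
\begin{proof}
Fix $r$ and $M$, and let $\mathcal V$ be the closure of the networks for $\|\cdot\|_{r,M}$. It is a complex vector space.

\textbf{Step~1. Polynomials.}
Let $\ell$ be a continuous linear functional on $L^2$, and let $\xi\in X$. Since $N_a(z)=a^{-1/(2\sigma)}N_1(a^{1/(2\sigma)}z)$, the map $N_a(\ell)\xi$ is a network for $a>0$. Taking derivatives in $a$ at $a=0$, and noting that $\binom{-b}{j}\neq0$, we get $|\ell|^{2\sigma j}\ell\,\xi\in\mathcal V$ for all $j\geq0$. Polynomial approximation then gives $g(|\ell|^{2\sigma})\ell\,\xi\in\mathcal V$ for every $g\in C^\infty([0,\infty))$.

Cutting off $|z|^{2m}z$ radially at distance $\eta$ from the origin produces a function of the form $g(|z|^{2\sigma})z$, with an error $O(\eta^{2m+1-r})$ in $C^r$. Hence
\begin{equation}\label{allowed}
\ell^{m+1}\bar\ell^{\,m}\xi\in\mathcal V\qquad\text{if $\sigma$ divides $m$, or if $2m+1>r$.}
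\end{equation}
Let $z_j=\langle\psi,e_j\rangle_{L^2}$. Take $\ell=\sum_{j\leq J}w_jz_j$ and extract the coefficients of the resulting polynomial in $(w,\bar w)$. For $m$ as in \eqref{allowed}, this shows that $p(z,\bar z)\xi\in\mathcal V$ for every polynomial $p$ of bidegree $(m+1,m)$.

\textbf{Step~2. Reduction to finite dimension.}
Let $F$ satisfy (i)--(iii). Let $\Pi_n$ be a spectral truncation of $P_{1/n}$ with $\|\Pi_n-P_{1/n}\|_{L^2\to X}\leq1/n$. The $\Pi_n$ are uniformly bounded on $X$ and converge strongly to $I$. If $\psi_n$ is bounded in $X$, then $\Pi_n\psi_n-\psi_n\rightharpoonup0$ in $L^2$. So (ii) gives $F\circ\Pi_n\to F$ uniformly on bounded sets.

Condition (ii) also implies that $F$ maps bounded sets to relatively compact sets. Indeed, a bounded sequence has a subsequence that is weakly Cauchy in $L^2$, and its image is Cauchy. Therefore $\Pi_n\circ F\circ\Pi_n\to F$ uniformly on bounded sets. By interpolation, the convergence holds in $\|\cdot\|_{r,M}$. We are reduced to $F=f(z_1,\dots,z_J)\xi$, where $f\in C^\infty(\C^J;\C)$ satisfies (i) and (iii).

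\textbf{Step~3. Conclusion.}
Approximate $f$ in $C^r$ on a large ball by polynomials in $(z,\bar z)$, and replace each polynomial $p$ by
\[
\frac1{2\pi}\int_0^{2\pi}e^{-i\vartheta}p(e^{i\vartheta}z)\d\vartheta .
\]
The new polynomials still converge to $f$, and they are sums of terms of bidegree $(m+1,m)$. A term not covered by \eqref{allowed} has degree at most $r$. It thus converges to the corresponding Taylor term of $f$, which vanishes by (iii). Such terms can be dropped, and (a) follows.

For (b), the functions $z_j$ separate the points of $\cK$. By a partition of unity and the Stone--Weierstrass theorem, finite sums of maps $p(z,\bar z)\xi$ are dense in $C(\cK;X)$. Average as above and apply Step~1 with $r=0$, for which every $m$ is allowed.
\end{proof}

Every network \eqref{network} factorises as
\begin{equation}\label{three}
L_2\circ N_1\circ L_1,\qquad L_1\psi=\sum_j\ell_j(\psi)\chi_j,\qquad L_2\phi=\sum_j\Big(\frac1{|O_j|}\int_{O_j}\phi\d x\Big)\xi_j .
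\end{equation}
Here the $\chi_j\in C_c^\infty(\Omega)$ have disjoint supports, and $\chi_j=1$ on a small ball $O_j$.

\begin{proof}[Proof of Theorem~\ref{thmA}]
\textbf{Sufficiency.} By Lemma~\ref{lem:net}(a) and Proposition~\ref{prop:gain}, it is enough to approximate \eqref{three} by flow maps of \eqref{ext} with $\kappa\geq0$. Theorem~\ref{thm:lin} gives linear propagators $U^1_\delta,U^2_\delta$ of duration $(T-\delta)/2$ that converge in norm to $L_1,L_2$ as $\delta\to0$.

Let $\cK$ be the closure of $L_1(B_{M+1})$, which is compact. By Propositions~\ref{prop:act} and \ref{prop:wp}, for small $\delta$ the map $\Phi_\delta$ is defined on a fixed neighbourhood of $\cK$. There the solutions and the derivatives of $\Phi_\delta$ are bounded independently of $\delta$. Thus $U_\delta^2\circ\Phi_\delta\circ U_\delta^1$ is the time-$T$ flow map of a control admissible on $B_{M+1}$. It converges to \eqref{three} uniformly on $B_{M+1}$, with uniformly bounded derivatives of each order. By interpolation, it converges in $\|\cdot\|_{r,M}$.

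\textbf{Necessity.} The three conditions pass to limits, so we check them for $\cR_T(\cdot,u)$ on a ball where $u$ is admissible. Condition (i) follows from uniqueness.

For (ii), let $d_n(t)$ be the distance between the solutions issued from $\psi_n$ and $\phi_n$, and let $a_n(t)=\|P_t(\psi_n-\phi_n)\|$. The $a_n$ are uniformly bounded, and $a_n(t)\to0$ for $t>0$ by (X3). Duhamel's formula gives $d_n(t)\leq a_n(t)+C\int_0^td_n$. Hence $d_n(T)\leq a_n(T)+C\int_0^Ta_n\to0$.

For (iii), observe that $\cR_T(\lambda\psi,u)=\lambda\,\cR_T(\psi,u,\lambda^{2\sigma})$ for small real $\lambda$. By Proposition~\ref{prop:wp}, the right side is $\lambda$ times a smooth function of $\lambda^{2\sigma}$. Its Taylor series contains only the powers $\lambda^{1+2\sigma j}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thmB} and Corollary~\ref{cor}}
We use the classical graph transform \cite{HPS}. The maps involved are not invertible, so we give the details.

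\begin{proof}[Proof of Theorem~\ref{thmB}]
Enlarging $\mathcal C$ and $M$, we may assume that $\mathcal C$ is gauge invariant, that $M\geq1$, and that
\[
\mathcal U=\{\psi\in B_M:\ A\psi\in\mathcal C\}
\]
contains the closed $\rho$-neighbourhood of $\cN$ in $X$, for some $\rho\in(0,\varepsilon)$. Let $\pp=\varrho\circ A$. Choose a gauge invariant function $\chi\in C_c^\infty(O)$ equal to $1$ near $\mathcal C$, and set
\[
F(\psi)=\chi(A\psi)\,G(\pp(\psi)),
\]
extended by zero. This map lies in $\mathcal E$, is equivariant, factors through $A$ and vanishes near $0$. So it satisfies (i)--(iii). Note also that $\pp$ is Lipschitz on $\mathcal U$.

For $\eta\in(0,\rho)$, Theorem~\ref{thmA} provides a control, which we extend periodically, such that
\[
\Psi:=\cR_T(\cdot,u)=F+H,\qquad\|H\|_{r+1,M}\leq\eta .
\]
Since $F(\mathcal U)\subset\cN$, we have $\Psi(\mathcal U)\subset\mathcal U$. Hence solutions issued from $\mathcal U$ are global. Below, $\eta$ is small and the constants $C$ do not depend on it.

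\textbf{Step~1. The graph transform.}
Let $\Sigma$ be the set of smooth equivariant maps $\iota:\cN\to X$ with $\|\iota-\mathrm{id}\|_{C^{r+1}}\leq\rho$ and $\pp\circ\iota=\mathrm{id}$. For $\iota\in\Sigma$ we have $\Psi\circ\iota=G+H\circ\iota$. Thus both $\Psi\circ\iota$ and $G_\iota:=\pp\circ\Psi\circ\iota$ are within $C\eta$ of $G$ in $C^{r+1}$. In particular, $G_\iota$ is a diffeomorphism of $\cN$ whose inverse is uniformly bounded in $C^{r+1}$. The map
\[
\mathcal G(\iota):=\Psi\circ\iota\circ G_\iota^{-1}=\mathrm{id}+(\Psi\circ\iota-G_\iota)\circ G_\iota^{-1}
\]
is therefore within $C\eta$ of $\mathrm{id}$ in $C^{r+1}$, and it belongs to $\Sigma$.

\textbf{Step~2. Contraction.}
Let $\iota\in\Sigma$, $\psi\in\mathcal U$ and $\psi'=\iota(\pp(\psi))$. Then $F(\psi)=F(\psi')$, so $\|\Psi(\psi)-\Psi(\psi')\|\leq\eta\|\psi-\psi'\|$. The map $\phi\mapsto\phi-\mathcal G(\iota)(\pp(\phi))$ is $C$-Lipschitz on $\mathcal U$ and vanishes at $\Psi(\psi')$. Consequently
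\begin{equation}\label{contr}
\big\|\Psi(\psi)-\mathcal G(\iota)\big(\pp(\Psi(\psi))\big)\big\|\leq C\eta\,\|\psi-\iota(\pp(\psi))\| .
\end{equation}
Taking $\psi=\iota'(y)$ with $\iota'\in\Sigma$ and $y\in\cN$, we obtain
\[
\|\mathcal G(\iota')-\mathcal G(\iota)\|_{C^0}\leq C\eta\|\iota'-\iota\|_{C^0}.
\]

\textbf{Step~3. Conclusion.}
The sequence $\iota_n=\mathcal G^n(\mathrm{id})$ is Cauchy in $C^0$ and bounded in $C^{r+1}$. By interpolation, it converges in $C^r$ to an equivariant map $\iota$. This map is an embedding because $\pp\circ\iota=\mathrm{id}$.

The map $\widetilde G=\pp\circ\Psi\circ\iota$ is equivariant and within $C\eta$ of $G$ in $C^r$, so it is a diffeomorphism. Passing to the limit in $\Psi\circ\iota_n=\iota_{n+1}\circ G_{\iota_n}$ gives $\Psi\circ\iota=\iota\circ\widetilde G$. Passing to the limit in \eqref{contr} and iterating gives
\[
\operatorname{dist}_X(\Psi^j(\psi),\iota(\cN))\leq2M(C\eta)^j\qquad(\psi\in\mathcal U).
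\]
It remains to take $\eta$ so small that $2MC\eta<\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Embed $\mathcal M$ in some $\R^n$, and identify $(\zeta,y)\in\mathbb S^1\times\mathcal M$ with $\zeta(e_1+\sum_jy_je_{j+1})$. Apply Theorem~\ref{thmB} to this manifold, to $G(\zeta,y)=(\zeta,g(y))$, and to a compact neighbourhood $\mathcal C$ of the manifold. Being equivariant, $\widetilde G$ induces a diffeomorphism $\widetilde g$ of $\mathcal M$, which is $C^r$ close to $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmC}}
If $\nu=R=0$, the linear equation is real, and rotations of the phase have to come from the nonlinearity. The next lemma replaces the spiral argument.

\begin{lemma}\label{lem:cone}
Let $\mu\neq0$, and let $I\subset(0,\infty)$ be a compact interval. The combinations with positive coefficients of the functions $y\mapsto(1+ay)^{-b}$, $a>0$, are dense in $C(I;\C)$.
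\end{lemma}
\begin{proof}
Otherwise, the Hahn--Banach theorem gives a nonzero complex measure $\mathfrak m$ on $I$ with $\operatorname{Re}\int(1+ay)^{-b}\d\mathfrak m\geq0$ for all $a>0$. For large $a$,
\[
\int(1+ay)^{-b}\d\mathfrak m=\sum_{j\geq0}\binom{-b}{j}a^{-b-j}\int y^{-b-j}\d\mathfrak m .
\]
Polynomials in $1/y$ are dense in $C(I;\C)$, so some coefficient is nonzero. The integral thus equals $ca^{-b-j}(1+o(1))$ as $a\to\infty$, for some $j$ and some $c\neq0$. Since $\operatorname{Im}b\neq0$, its real part changes sign, which is a contradiction.
\end{proof}

For $T\geq0$, let $\cS_T$ be the set of continuous maps $X\to X$ that can be approximated uniformly on each compact set by flow maps of \eqref{ext}. The controls must be admissible on that set and have $\kappa\geq0$, and their durations must tend to $T$.

We have $P_t\in\cS_t$, and $N_1\in\cS_0$ by Proposition~\ref{prop:act}. Approximating the outer map first and using Proposition~\ref{prop:wp}, we see that $\cS_T\circ\cS_{T'}\subset\cS_{T+T'}$. By (X2), a continuous map $F$ lies in $\cS_0$ as soon as $P_t\circ F\in\cS_t$ for all $t>0$. With (X3), this gives two criteria.
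\begin{itemize}
\item[(S1)] Every smooth multiplier in $\cL$ belongs to $\cS_0$.
\item[(S2)] Let $F_n\in\cS_0$, and let $F:X\to X$ be continuous. Suppose that, on each compact set, the $F_n$ are uniformly bounded in $L^2$ and $\langle F_n-F,e_j\rangle_{L^2}\to0$ uniformly for each $j$. Then $F\in\cS_0$.
\end{itemize}

\begin{proposition}\label{prop:real}
If $\nu=R=0$ and $\mu\neq0$, then every $m\in C_c^\infty(\Omega;\C)$ belongs to $\cS_0$.
\end{proposition}
\begin{proof}
We identify a smooth function $g(x,z)$ vanishing at $z=0$ with the map $\psi\mapsto g(\cdot,\psi)$. By (S2), a smooth locally uniform limit of such functions in $\cS_0$ is again in $\cS_0$.

\textbf{Step~1. Positive combinations.}
By Proposition~\ref{prop:mult} and (S1), $\cS_0$ contains all smooth positive multipliers. Composing them with $N_1$, we get $c(x)N_{a(x)}(z)\in\cS_0$ for smooth positive $c$ and $a$.

Now let $c_1,\dots,c_J$ be smooth and positive, and let $a_1,\dots,a_J$ be positive constants. Define a pair of functions to be $(Jc_j(x),a_j)$ where the fractional part of $nx_1/\pi$ lies in $[(j-1)/J,j/J)$. Let $(c^n,a^n)$ be a mollification of this pair, within $1/n$ of it in $L^2$. For each $\psi$, the functions $c^nN_{a^n}(\psi)$ converge weakly in $L^2$ to $\sum_jc_jN_{a_j}(\psi)$. The $N_a$ have a common Lipschitz constant, so the convergence is uniform on compact sets in the sense of (S2). Hence $\sum_jc_j(x)N_{a_j}(z)\in\cS_0$. By a further limit, we may also allow $a_j=0$.

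\textbf{Step~2. Flows in the plane.}
Let $Y=\sum_jc_jN_{a_j}$ with positive constants $c_j,a_j$. This is a smooth, globally Lipschitz vector field on $\C$; denote its flow by $Y^t$. Let $\theta$ be smooth and positive. By Step~1, $z+n^{-1}\theta(x)Y(z)$ belongs to $\cS_0$. Its $n$-th iterate is an Euler scheme, which converges locally uniformly to $Y^{\theta(x)}(z)$. So the latter belongs to $\cS_0$.

\textbf{Step~3. Rotations.}
Let $\Theta=\max\theta$ and $0<\eta<1<M$. By Lemma~\ref{lem:cone}, we can choose $Y$ with
\[
|Y(z)-iz|<\frac{\eta}{2\Theta}\qquad\text{for }\ \frac\eta2\leq|z|\leq M+1 .
\]
Along a trajectory, the derivative of $e^{-it}z(t)$ has modulus $|Y(z)-iz|$. So if $\eta\leq|z|\leq M$, the trajectory stays in the above annulus and $|Y^t(z)-e^{it}z|<\eta/2$ for $t\leq\Theta$. If $|z|<\eta$, we apply this estimate from the first time at which the trajectory meets the circle of radius $\eta$, and find $|Y^t(z)|<3\eta/2$ for $t\leq\Theta$. Therefore
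\[
|Y^{\theta(x)}(z)-e^{i\theta(x)}z|\leq3\eta\qquad\text{for }|z|\leq M,
\]
and $e^{i\theta}\in\cS_0$. Adding a multiple of $2\pi$ removes the condition $\theta>0$. Thus $e^f\in\cS_0$ for all smooth complex $f$. Any $m$ is a limit in $L^2$ of such functions, and (S2) concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
(a) By Lemma~\ref{lem:net}(b), we may take $F$ to be a network. Networks satisfy (i)--(iii), so Theorem~\ref{thmA} settles the case $(\nu,R)\neq(0,0)$.

Let $\nu=R=0$ and $\mu\neq0$. By \eqref{three} and Proposition~\ref{prop:fact}, we may take $F=W_2\circ N_1\circ W_1$ with $W_1,W_2\in\mathcal W_{T/2}$. By Proposition~\ref{prop:real}, $F=P_{t_0}\circ F'$ with $t_0>0$ and $F'\in\cS_{T-t_0}$. Approximate $F'$ on $\cK$ by a flow map of duration $\tau$ close to $T-t_0$, follow it by $P_{T-\tau}$, and apply Proposition~\ref{prop:gain}.

For the last assertion of (a), use the equivariant map
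\begin{equation}\label{rankone}
\psi\longmapsto\|\psi_0\|_{L^2}^{-2}\langle\psi,\psi_0\rangle_{L^2}\,\psi_1,
\end{equation}
which sends $\psi_0$ to an arbitrary $\psi_1$.

(b) We first recall the classical argument (cf.\ \cite{Gh}) that flow maps of smooth controls are injective. The difference $w$ of two solutions satisfies $\partial_tw=\alpha\Delta w+f$ with $\|f\|_{L^2}\leq C\|w\|_{L^2}$, and is a strong solution in $L^2$ for $t>0$. While $w\neq0$, the quotient $\lambda=\|\nabla w\|_{L^2}^2/\|w\|_{L^2}^2$ satisfies
\[
\tfrac12\lambda'\,\|w\|_{L^2}^2=-\|(\Delta+\lambda)w\|_{L^2}^2-\operatorname{Re}\langle(\Delta+\lambda)w,f\rangle_{L^2}\leq\tfrac14C^2\|w\|_{L^2}^2 .
\]
So $\lambda$ stays bounded away from $t=0$. Since $(\log\|w\|_{L^2})'\geq-\lambda-C$, the function $w$ cannot vanish in finite time.

Now fix times $0<t_1<t_2<\cdots$ tending to $T$. Proposition~\ref{prop:gain}, applied to $(u,\kappa)=(0,0)$, gives a control on $[0,t_1]$ that is admissible on $B_M$. Its flow map satisfies (i) and (ii) on $B_M$. So the closure $\cK$ of the image of $B_M$ is compact and gauge invariant. Let $(F_j)$ be a sequence, each of whose tails is dense in the separable space of continuous equivariant maps $\cK\to X$.

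Suppose that the control has been built on $[0,t_j]$, and let $\Psi_j:\cK\to X$ be the flow map from $t_1$ to $t_j$. It is injective, hence an equivariant homeomorphism onto its image. Apply (a) on $[t_j,t_{j+1}]$ to the map $F_j\circ\Psi_j^{-1}$ on $\Psi_j(\cK)$. This extends the control smoothly, with $\sup_\cK\|\Psi_{j+1}-F_j\|<1/j$.

If $\psi_0\in B_M\setminus\{0\}$, its state $\phi\in\cK$ at time $t_1$ is nonzero. By \eqref{rankone}, every point of $X$ is the image of $\phi$ under some continuous equivariant map. Hence the sequence $\Psi_j(\phi)$ is dense in $X$.
\end{proof}

\section{Concluding comments}\label{sec:end}
\subsection{Size of the controls}
The proofs pass through several nested limits and give no bound on the controls, which also depend on the radius $M$. The solutions may be very large or very small between the times $jT$. It is natural to ask how the cost grows with the dimension or the entropy of the prescribed dynamics.

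\subsection{Real coefficients}
When $\nu=R=0$ and $\mu\neq0$, the obstruction to Theorem~\ref{thmA} that we found concerns the derivative at the origin. We do not know whether Theorem~\ref{thmB} remains true in this case. When $\nu=\mu=R=0$, the flow preserves real functions and their order, and we have not determined the closure of the flow maps.

\bigskip
\noindent\textbf{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:wp}]
A mild solution of \eqref{ext} is a solution $\phi\in C([0,T];X)$ of
\begin{equation}\label{duh}
\phi(t)=P_t\psi+\int_0^tP_{t-\tau}\big[\gamma\langle u,Q\rangle\phi-\beta\kappa\,\phi^{\sigma+1}\bar\phi^{\,\sigma}\big](\tau)\d\tau .\tag{A.1}
\end{equation}
By (X1) and (X2), the contraction principle gives a unique local solution, which can be continued as long as it stays bounded.

Let $\phi$ and $\tilde\phi$ be the two solutions in the statement, and put $y=\|\tilde\phi-\phi\|$. As long as $y\leq1$, subtracting the two equations gives
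\[
y(t)\leq CD+C\int_0^t\big(|u|+|\kappa|\big)\,y\d\tau ,
\]
with $C=C(\Lambda)$. By Gronwall's inequality, $y\leq C_0D$. If $C_0\delta_0<1$, the bound $y<1$ persists, and $\tilde\phi$ exists on $[0,T]$.

The right side of \eqref{duh} is a continuous real polynomial map of $(\phi,\psi,u,\kappa)$ with values in $C([0,T];X)$. Its derivative in $\phi$ is a Volterra operator $\mathcal T$ satisfying
\[
\|(\mathcal Tv)(t)\|\leq C\int_0^t(|u|+|\kappa|)\|v\|\d\tau .
\]
Hence $I-\mathcal T$ is invertible, and the norm of its inverse is bounded in terms of $\Lambda$ on the neighbourhood under consideration. The implicit function theorem gives smooth dependence on $(\psi,u,\kappa)$. Differentiating \eqref{duh} $j$ times expresses the $j$-th derivative of $\phi$ as $(I-\mathcal T)^{-1}$ applied to a bounded polynomial expression in derivatives of lower order. The constants $C_j$ follow by induction.
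\end{proof}

\end{document}
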